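\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont,lmodern}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
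\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Infinitesimal gradient boosting without early stopping:\\ phase transitions in the tree depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what least squares infinitesimal gradient boosting predicts when it is never stopped. The $n$ covariates are uniform in a cube of fixed dimension $p\geq2$, and the base learner is a softmax regression tree of depth $d\geq p$, with $d/\log n\to c$. The terminal predictor always interpolates the noisy sample. For $c<2$, we prove that its error at a new point is asymptotically Gaussian and centered, with variance $(1-c)_+$ times the local noise variance. For $c>2$, it collapses to the mean response. Thus the cost of overfitting decreases linearly with the depth and vanishes at depth $\log n$, and between the depths $\log n$ and $2\log n$ boosting is consistent without early stopping. The proof combines the exact spectrum of randomized trees, a random matrix analysis in fixed dimension and a control of the nonlinear dynamics over infinite time.
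\end{abstract}

\textbf{Keywords:} gradient boosting, softmax regression tree, interpolation, benign overfitting, phase transition.

\textbf{MSC 2020 subject classifications:} primary 62G08; secondary 62G20, 60B20.

\tableofcontents

\section{Introduction and main results}

\subsection{Background}

Gradient boosting \citep{F01} adds trees to a model in order to reduce its training error. With noisy responses, classical theory recommends stopping before this error vanishes \citep{BY03,ZY05}. Experiments suggest that this is not the whole story. \citet{MW08} reported that boosting can overfit \emph{less} with larger trees. \citet{WOBM17} argued that AdaBoost with large trees fits the noise so locally that it can be run indefinitely. This raises two questions: how much is lost by never stopping, and how does the loss depend on the size of the trees?

\citet{DD21} provide a setting where these questions are well posed. They showed that boosting with softmax regression trees converges, as the learning rate vanishes, to the solution of a nonlinear differential equation, called infinitesimal gradient boosting. Their Proposition~4.11 shows that this solution ends up interpolating the sample, which they interpret as a tendency to overfit. Subsequent work describes the large sample limit on bounded time intervals \citep{DD22}, the underlying kernel geometry \citep{DDD25} and Gaussian fluctuations \citep{DD26}. As noted by \citet{DD22}, the large sample limit does not commute with the long time limit, so it does not describe the interpolating predictor.

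Sharp results on boosting run to convergence are available for linear base learners in high-dimensional Gaussian models \citep{LS22,SLL26,T26}. In fixed dimension, the closest results concern other interpolators. Interpolation with the Laplace kernel is inconsistent \citep{RZ19}, and consistency can be restored by adding a suitably designed spike to the kernel \citep{HHLS23}. Some interpolating forests of very deep trees are consistent, while others fail because of empty leaves \citep{ABS23}. For a kernel whose $i$th eigenvalue is $i^{-\alpha}$, \citet{M22} predict an excess risk of $\alpha-1$ times the noise variance. Their computation treats the eigenfunctions as Gaussian variables, which can be misleading in fixed dimension \citep{BS24}.

In this paper we answer both questions for least squares infinitesimal gradient boosting, with no Gaussian assumption. We obtain the limit law of the terminal predictor as a function of the depth, and find two phase transitions. To our knowledge, it was not known that boosted trees can interpolate noisy data and be consistent in fixed dimension.

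The rest of this section presents the model and the results. Section~\ref{sec:spectrum} studies the spectrum of totally randomized trees, and Section~\ref{sec:interp} the interpolating predictor. All proofs are gathered in Section~\ref{sec:proofs}.

\subsection{Boosting with softmax regression trees}

Let $(X_i,Y_i)_{1\leq i\leq n}$ be a sample in $[0,1]^p\times\R$, with mean response $\bar Y$. For a box $A$, write $|A|$ for its volume and $n(A)$ for the number of $X_i$ in $A$. For $u\in\R^n$, let $u(A)=\sum_iu_i\1_A(X_i)$. As in \citet{DD22}, we set $0/0=0$.

The softmax regression tree with parameter $(\beta,K,d)$, fitted to residuals $\rr\in\R^n$, is built by $d$ rounds of binary splitting. To split a box $A$, draw $K$ independent proposals, each made of a uniform coordinate and a uniform threshold on the corresponding side of $A$. A proposal $A=A_0\cup A_1$ has score
\[
\Delta=\frac1n\Big(\frac{\rr(A_0)^2}{n(A_0)}+\frac{\rr(A_1)^2}{n(A_1)}-\frac{\rr(A)^2}{n(A)}\Big)\geq0,
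\]
and is selected with probability proportional to $e^{\beta\Delta}$. When $\beta=0$, the tree is called totally randomized. For the squared loss, infinitesimal gradient boosting is the unique solution of
\begin{equation}\label{eq:ode}
\frac{\rmd}{\rmd t}\hat F_t=\E_{\mathrm{tree}}\Big[\sum_{A\text{ leaf}}\frac{\rr_t(A)}{n(A)}\1_A\Big],\qquad \hat F_0\equiv\bar Y,
\end{equation}
where the tree is fitted to $\rr_t=(Y_i-\hat F_t(X_i))_i$ \citep[Theorems~1.9 and~1.12]{DD21}.

\subsection{Main results}

Logarithms are natural throughout.

\begin{assumption}\label{ass}
The parameters $p\geq2$, $\beta\in[0,\infty)$ and $K\geq1$ are fixed.
\begin{enumerate}[label={$(A\arabic*)$}]
\item The observations are independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^p$ and $Y=f(X)+\eps$ with $\E[\eps\mid X]=0$.
\item The function $f$ is H\"older continuous of some order $\varsigma\in(0,1]$. The variance $\sigma^2(x)=\E[\eps^2\mid X=x]$ is continuous, and $\sup_x\E[e^{\delta\eps^2}\mid X=x]<\infty$ for some $\delta>0$.
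\item The depth $d=d_n\geq p$ satisfies $d/\log n\to c\in[0,\infty)$.
\end{enumerate}
\end{assumption}

Almost surely, $\hat F_t$ converges uniformly as $t\to\infty$ to a function $\hat F_\infty$ with $\hat F_\infty(X_i)=Y_i$ for all $i$; see Section~\ref{sec:adaptive}. Our main result describes this function away from the sample.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds with $c<2$. For every bounded continuous $\Phi:[0,1]^p\times\R\to\R$,
\[
\int_{[0,1]^p}\Phi\big(x,\hat F_\infty(x)\big)\,\rmd x\;\longrightarrow\;\E\Big[\Phi\Big(X,\;f(X)+\sqrt{(1-c)_+}\;\sigma(X)Z\Big)\Big]
\]
in probability as $n\to\infty$, where $Z$ is standard Gaussian and independent of $X$.
\end{theorem}

Beyond depth $2\log n$, a new point typically falls in an empty leaf, and infinite time does not compensate for this.

\begin{theorem}\label{thm:deep}
Suppose Assumption~\ref{ass} holds with $c>2$. Then $\|\hat F_\infty-\E[Y]\|_{L^2}\to0$ in probability.
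\end{theorem}

The three regimes, at an independent test point $X$, are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
depth & limit in law of $\hat F_\infty(X)$ & behavior\\
\hline
$0\leq c<1$ & $f(X)+\sqrt{1-c}\,\sigma(X)Z$ & tempered overfitting\\
$1\leq c<2$ & $f(X)$ & benign overfitting\\
$c>2$ & $\E[Y]$ & memorization\\
\hline
\end{tabular}
\end{center}
In particular, if $c\neq2$, $f$ is not constant and $\sigma\not\equiv0$, then $\hat F_\infty(X)\to f(X)$ in probability if and only if $1\leq c<2$. All fixed depths $d\geq p$ give the same limit, and no limit depends on $p$, $\beta$ or $K$.

At the first transition, a tree has about $n^{\log2}\approx n^{0.69}$ leaves and the leaf of a typical point holds $n^{1/2+o(1)}$ observations. Overfitting thus becomes harmless well before a single tree comes close to interpolating.

\begin{example}[binary classification]
Let $Y\in\{-1,1\}$, so that $\sigma^2=1-f^2$, and classify with the sign of $\hat F_\infty$. For $c<1$, the misclassification rate exceeds the Bayes rate by an amount that converges in probability to
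\[
\E\Big[|f(X)|\;\1\big\{\sqrt{(1-c)(1-f(X)^2)}\,Z>|f(X)|\big\}\Big].
\]
For $1\leq c<2$, the classifier makes no training error and attains the Bayes rate.
\end{example}

\begin{remark}
The condition $p\geq2$ is needed. For $p=d=1$ and $\beta=0$, the function $\hat F_\infty$ is linear between consecutive observations. Its error is then a random convex combination of two noise variables, with limiting variance $2\sigma^2/3$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} gives the limit of every bounded continuous loss, such as a truncated squared error. We do not prove convergence of the untruncated mean squared error, and we give no rate. The case $c=2$, non-uniform designs, a fixed positive learning rate and greedy splits ($\beta=\infty$) are not treated.
\end{remark}

Let us explain where the formula comes from. Once the signal is fitted, all scores are small and boosting behaves like a kernel method. The relevant level $\tau$ in the spectrum of this kernel is set by the leaves that hold few observations. For $c<1$, the kernel has of order $n$ eigenvalues above $\tau$, and their local decay exponent is $\alpha=2-c$. For $p\geq2$, leaves of a given volume come in a diverging number of shapes. This provides enough averaging to prove that the variance is $\alpha-1$. For $1\leq c<2$, the kernel has only $o(n)$ eigenvalues above $\tau$, whereas most eigenvalues of its Gram matrix are still at least of order $\tau$. The noise is then stored in directions that a test point does not see.

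\section{The spectrum of totally randomized trees}\label{sec:spectrum}

Until the proof of Theorem~\ref{thm:deep}, we assume $c<2$. We write $L=\log n$ and $\alpha=2-c$. The constants $C,\delta>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ and may change from line to line. Inequalities are meant for $n$ large, and ``with high probability'' means with probability tending to one. The order on quadratic forms is denoted by $\preceq$.

\subsection{Leaf volumes and the critical level}

Let $\nu$ be the intensity measure of the leaves of a totally randomized tree of depth $d$, so that $\int\1_A(x)\,\nu(\rmd A)=1$ for all $x$. Let $\nu_m$ be the same measure in dimension one and at depth $m$. Then
\begin{equation}\label{eq:mixture}
\nu=\E[\nu_{m_1}\otimes\cdots\otimes\nu_{m_p}],\qquad (m_1,\ldots,m_p)\sim\mathrm{Multinomial}(d;1/p,\ldots,1/p).
\end{equation}
Denote by $e^{-S_1},\ldots,e^{-S_p}$ the sides of the leaf containing an independent uniform point. Each split multiplies one side by a factor with density $2u$ on $[0,1]$. Hence, given $(m_j)$, the $S_j$ are independent Gamma variables with shapes $m_j$ and rate $2$. Their sum $S$ is independent of $\theta=(S_j/S)_j$ and has density
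\[
\gamma(s)=\frac{2^ds^{d-1}e^{-2s}}{(d-1)!}.
\]
We write $\bar\gamma(s)=\P(S\geq s)$ and define
\[
M=\Big(\frac{L}{\sqrt d}\Big)^{p-1},\quad L_*=L-\log M,\quad \chi(s)=\frac{e^s\gamma(s)}{n},\quad \tau=\int_{L_*}^L\chi(s)\,\rmd s.
\]
The quantity $M$ counts the typical shapes of a leaf of volume $1/n$, and $\sqrt L\lesssim M\leq L^{p-1}$. The expected number of leaves with volume between $1/n$ and $M/n$ is $n\tau$.

\begin{lemma}\label{lem:scale}~
\begin{enumerate}[(i)]
\item The hazard rate $\gamma/\bar\gamma$ is nondecreasing, is at most $2$, and tends to $\alpha$ uniformly on $[L-\sqrt L,L+\sqrt L]$.
\item We have $\gamma(L)\lesssim\tau\leq L^C\gamma(L)$ and $\tau=n^{-I(c)+o(1)}$, where $I(c)=2-c+c\log(c/2)>0$.
\item If $c<1$, then $\tau\asymp\gamma(L_*)/M$ and $\gamma(L)=o(\tau)$. If $c\geq1$, then $\gamma(L_*)/M=o(\tau)$.
\item For measurable $\varphi\geq0$,
\begin{equation}\label{eq:volume}
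\int\varphi(n|A|)\,\nu(\rmd A)\leq n\gamma(L)\int_0^\infty\varphi(v)\,v^{-(d-1)/L}\,\rmd v.
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Eigenvalues}

Consider the operators on $L^2([0,1]^p)$
\[
\cC=\int\frac{\1_A\otimes\1_A}{|A|}\,\nu(\rmd A),\qquad \cC^\sharp=\int\frac{n\,\1_A\otimes\1_A}{1+n|A|}\,\nu(\rmd A)\preceq\cC.
\]
Let $(P_k)_{k\geq0}$ be the orthonormal Legendre polynomials on $[0,1]$, and $\omega(x)=1/(\pi\sqrt{x(1-x)})$. We use three classical facts \citep[Chapters~7 and~8]{S75}: for $x\in(0,1)$ and intervals $I\subset[0,1]$,
\begin{equation}\label{eq:legendre}
P_k(x)^2\leq C\omega(x),\qquad \lim_{J\to\infty}\frac1J\sum_{k<J}P_k(x)^2=\omega(x),\qquad \Big|\int_IP_k\Big|\leq\frac{C}{k+1}.
\end{equation}
For $k\in\N^p$ and $x\in[0,1]^p$, we set $P_k(x)=\prod_jP_{k_j}(x^j)$ and $\omega(x)=\prod_j\omega(x^j)$.

\begin{proposition}\label{prop:eigen}
For $k\in\N$, let $T_k$ be an integer-valued variable with
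\begin{equation}\label{eq:pgf}
\E[z^{T_k}]=\prod_{i=0}^{k-1}\frac{i+z}{i+2-z}.
\end{equation}
Then, for $k\in\N^p$, we have $\cC P_k=\mu_kP_k$ with $\mu_k=\P(T_{k_1}\leq m_1,\ldots,T_{k_p}\leq m_p)$. Here the $T_{k_j}$ are independent of each other and of the vector $(m_j)$ in~\eqref{eq:mixture}.
\end{proposition}

That orthogonal polynomials diagonalize this operator is also shown in \citet[Proposition~1]{Refit}, by preservation of the degree. We give a full proof since we need all the eigenvalues. Define
\[
\Lambda(u)=\{k\in\N^p:\mu_k>u\tau\},\qquad N(u)=\#\Lambda(u).
\]
The first phase transition is already visible in $N$.

\begin{proposition}\label{prop:count}
Let $u>0$ be fixed.
\begin{enumerate}[(i)]
\item If $c<1$, then $N(u)=O(n)$ and $N(u)=u^{-1/\alpha}N(1)+o(n)$. Only $o(n)$ elements of $\Lambda(u)$ have a zero coordinate, and $\max_{k\in\Lambda(u)}\prod_j(k_j+1)=o(n)$. Moreover,
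\[
\lim_{u\to\infty}\limsup_n\frac{N(u)}n=0,\qquad \lim_{u\to0}\limsup_n\frac1{n\tau}\sum_{k\notin\Lambda(u)}\mu_k=0.
\]
\item If $1\leq c<2$, then $N(u)=o(n)$ and $\sum_k\min(\langle P_k,\cC^\sharp P_k\rangle,\tau)\lesssim n\tau$.
\end{enumerate}
\end{proposition}

The proofs are postponed to Section~\ref{sec:proofs-spectrum}.

\section{The interpolating predictor}\label{sec:interp}

\subsection{Small eigenvalues and a sampling inequality}\label{sec:small}

Following \citet{DDD25}, see also \citet{UBP23}, consider the sample-dependent kernel
\[
G(x,y)=\int_{n(A)\geq1}\frac{\1_A(x)\1_A(y)}{n(A)}\,\nu(\rmd A).
\]
Its reproducing kernel Hilbert space $\cH$ consists of the functions $g=\int_{n(A)\geq1}\varphi(A)\1_A\,\nu(\rmd A)$, and $\|g\|_\cH^2$ is the minimum of $\int n(A)\varphi(A)^2\,\nu(\rmd A)$ over such representations. We also use the Hilbert norm
\[
\|g\|_*^2=\tau\|g\|_\cH^2+\sum_{i=1}^ng(X_i)^2.
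\]
Let $\G=(G(X_i,X_l))_{i,l}$ and $\mathbf g(x)=(G(x,X_i))_i$. The matrix $\G$ is the mean of the orthogonal projections onto the vectors that are constant on leaves. Hence $0\preceq\G\preceq I$, and $\G$ increases with the depth. It is almost surely invertible: at depth $p$, the equality $u^\top\G u=0$ forces $u([0,b))=0$ for almost every $b$, so $u=0$. We denote the eigenvalues of $\G/\tau$ by $\vartheta_1,\ldots,\vartheta_n$.

Close observations produce very small eigenvalues. The next result shows that these are rare.

\begin{proposition}\label{prop:small}
Let $q=1+1/(4p)$.
\begin{enumerate}[(i)]
\item With high probability, $\G^{-1}\preceq L^C\tau^{-1}\mathrm{diag}(Z_1,\ldots,Z_n)$ for some $Z_i>0$ with $\sum_iZ_i^q\leq nL$. In particular, $\G\succeq n^{-C}I$.
\item For $0<q'<q$, the sequence $n^{-1}\sum_j\vartheta_j^{-q'}$ is bounded in probability.
\end{enumerate}
\end{proposition}

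The second result transfers information from the sample to most of the cube.

\begin{proposition}\label{prop:sampling}
For every $\eta>0$, there is a random set $\Omega\subset[0,1]^p$, determined by $X_1,\ldots,X_n$, with $\E|\Omega|\geq1-\eta$ and the following property. For each integer $r\geq1$,
\[
\E\Big[\sup\sum_{j=1}^n\Big(n\int_\Omega g_j^2\Big)^r\Big]=
\begin{cases}O(n)&\text{if }c<1,\\ o(n)&\text{if }1\leq c<2,\end{cases}
\]
where the supremum is over $\|\cdot\|_*$-orthonormal families $g_1,\ldots,g_n\in\cH$.
\end{proposition}

From now on, $X$ is a uniform test point independent of the sample. Taking $r$ large, we see that for any sample-dependent $g\in\cH$ and any $\delta>0$,
\begin{equation}\label{eq:transfer}
\|g\|_*^2\leq n^{1-\delta}\text{ with high probability}\quad\Longrightarrow\quad g(X)\to0\text{ in probability}.
\end{equation}

\subsection{Bias and variance}\label{sec:bv}

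Define the weights $w(x)=\G^{-1}\mathbf g(x)$ and the interpolation operator $\cI g=\sum_iw_i(\cdot)g(X_i)$. On $\cH$, the operator $\cI$ is the orthogonal projection onto the span of the $G(\cdot,X_i)$.

\begin{proposition}\label{prop:bias}
If $f$ is H\"older continuous, then $\cI f(X)-f(X)\to0$ in probability.
\end{proposition}

\begin{proposition}\label{prop:variance}
In probability,
\[
|w(X)|^2\to(1-c)_+,\qquad \max_i|w_i(X)|\to0,\qquad \sum_iw_i(X)^2|X_i-X|^2\to0.
\]
\end{proposition}

\subsection{Adaptive splits}\label{sec:adaptive}

Write $\langle u,v\rangle_n=u^\top v/n$, with norm $|\cdot|_n$, and let
\[
\|u\|_\square^2=\max_{A\text{ box}}\frac{u(A)^2}{n\,n(A)}\leq|u|_n^2.
\]
Given its ancestors, a softmax split has density $\E[Ke^{\beta\Delta_1}/\sum_{l}e^{\beta\Delta_l}]$ with respect to a uniform split, where $\Delta_1$ is its score and the expectation is over the other proposals \citep[Proposition~2.1]{DD21}. Every score lies in $[0,2\|\rr\|_\square^2]$, and the selected scores sum to at most $|\rr|_n^2$. Multiplying along a branch, we find that the leaf intensity at time $t$ is $\varrho_t\nu$, with
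\begin{equation}\label{eq:rho}
|\log\varrho_t|\leq2\beta d\,\|\rr_t\|_\square^2,\qquad \varrho_t\leq\exp(\beta|\rr_t|_n^2).
\end{equation}
Equation~\eqref{eq:ode} gives
\begin{equation}\label{eq:residual}
\rr_t'=-\G_t\rr_t,\qquad u^\top\G_tu=\int\frac{u(A)^2}{n(A)}\varrho_t(A)\,\nu(\rmd A).
\end{equation}
The matrix $\G_t$ is stochastic and satisfies $0\preceq\G_t\preceq I$, so $|\rr_t|_n$ is nonincreasing. For a fixed sample, $\varrho_t$ is therefore bounded below and $\rr_t$ decays exponentially. This proves that $\hat F_\infty$ exists and interpolates, and that $\hat F_\infty-\bar Y\in\cH$.

\begin{proposition}\label{prop:adaptive}
In probability, $\hat F_\infty(X)-\bar Y-\sum_iw_i(X)(Y_i-\bar Y)\to0$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs related to Section~\ref{sec:spectrum}}\label{sec:proofs-spectrum}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
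Point (i) follows from $\bar\gamma(s)/\gamma(s)=\int_0^\infty(1+t/s)^{d-1}e^{-2t}\rmd t$. The derivative $(\log\chi)'(s)=(d-1)/s-1$ tends to $c-1$ uniformly on $[L_*,L]$. The length of this interval tends to infinity and is $O(\log L)$. Since $\chi(L)=\gamma(L)$ and $\chi(L_*)=\gamma(L_*)/M$, this gives (iii) and, with Stirling's formula, (ii). The left side of~\eqref{eq:volume} equals $\int\varphi(e^{L-s})e^s\gamma(s)\rmd s$. Bounding the concave function $\log\gamma$ by its tangent at $L$ gives (iv).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eigen}]
By~\eqref{eq:mixture}, it suffices to treat the one-dimensional operator $\cC_m$ associated with $\nu_m$. Let $\Pi_j^u$ be the orthogonal projection onto the span of the Legendre polynomials of degree $j$ of $[0,u]$ and of $[u,1]$, and let $Q_j=\int_0^1\Pi_j^u\,\rmd u$.

Fix $j\leq k$. Let $\pi_k(a,b;x)$ be the degree $j$ Legendre component of $x^k$ on $[a,b]$. By Rodrigues' formula, it is a homogeneous polynomial of degree $k$ in $(a,b,x)$, symmetric in $(a,b)$. The image of $x^k$ by $Q_j$ is
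\[
\int_0^1\pi_k(0,u;x)\,\rmd u+\int_0^x\big(\pi_k(1,u;x)-\pi_k(0,u;x)\big)\,\rmd u,
\]
a polynomial of degree at most $k$. As $Q_j$ is self-adjoint and vanishes on degrees less than $j$, we get $Q_jP_k=q_{kj}P_k$. For $j<k$, the leading coefficient is $q_{kj}=\int_0^1\partial_a\pi_k(0,u;1)\,\rmd u$.

We have $\pi_k(0,u;x)=c_ku^kP_j(x/u)$, where
\[
c_s=\int_0^1x^sP_j(x)\,\rmd x=\sqrt{2j+1}\,\frac{s(s-1)\cdots(s-j+1)}{(s+1)\cdots(s+j+1)}.
\]
Translation invariance gives $(\partial_a+\partial_b+\partial_x)\pi_k=k\pi_{k-1}$. An integration by parts then yields
\[
q_{kj}=kc_{k-1}J_k-(k+1)c_kJ_{k+1},\qquad J_k=\int_0^1u^{k-1}P_j(1/u)\,\rmd u.
\]
Expanding $P_j$ in monomials shows that $J_k=-c_{-k-1}$, with $c_s$ viewed as a rational function. Hence $c_{k-1}J_k=(2j+1)/k^2$. Since $\sum_jQ_j=I$, we obtain
\[
q_{kj}=\frac{2j+1}{k(k+1)}\quad(j<k),\qquad q_{kk}=\frac1{k+1}.
\]
If $\cC_mP_j=\mu_{m,j}P_j$ for all $j$, conditioning on the first split gives $\cC_{m+1}=\sum_j\mu_{m,j}Q_j$. Also $\mu_{0,k}=\1_{\{k=0\}}$. Thus $\mu_{m,k}=\P(T_k\leq m)$, where $T_k$ is the hitting time of $0$ for the Markov chain with transitions $q_{kj}$ started at $k$. The generating functions $\phi_k=\E[z^{T_k}]$ satisfy $k(k+1-z)\phi_k=z\sum_{j<k}(2j+1)\phi_j$. Subtracting consecutive equations gives $(k+2-z)\phi_{k+1}=(k+z)\phi_k$, which is~\eqref{eq:pgf}.
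\end{proof}

By~\eqref{eq:pgf}, $T_k$ is a sum of independent Bernoulli variables with parameters $1,1/2,\ldots,1/k$ and geometric variables with ratios $1/2,\ldots,1/(k+1)$. In particular, $\mu_k$ is nonincreasing in each coordinate, and $m\mapsto\P(T_k\leq m)$ is log-concave.

\begin{lemma}\label{lem:ratio}
Let $k,k'\in\N^p$ depend on $n$ and differ only in their first coordinate, with $k_1'/k_1\to s\in(0,\infty)$. Suppose either that $c=0$ and $(\log k_1)/d\to\infty$, or that $c>0$ and $(\log k_j)/L\to1/p$ for all $j$. Then $\mu_{k'}/\mu_k\to s^{-\alpha}$.
\end{lemma}

\begin{proof}
We may assume $k_1'\geq k_1$, and we start in dimension one. For $z\in(0,2)$, we have $\log\E[z^{T_k}]=(2z-2)\log k+O(1)$. By the G\"artner--Ellis theorem, $\log\P(T_k\leq y\log k)\sim-I(y)\log k$ for $y\in(0,2)$. Slopes of concave functions converge along with the functions, so
\[
\P(T_k\leq m-1)/\P(T_k\leq m)\to y/2\quad\text{when }m/\log k\to y.
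\]
This extends to $y=0$, $m\geq1$, because the ratio is nondecreasing in $m$. Now $T_{k'}$ is the sum of $T_k$ and an independent variable that converges in law to a Poisson variable with mean $2\log s$. Therefore $\P(T_{k'}\leq m)/\P(T_k\leq m)\to s^{y-2}$.

If $c=0$, this applies with $y=0$ to every nonzero term of the mixture defining $\mu_k$. If $c>0$, Chernoff's bound with $z=c/2$ gives $\prod_j\P(T_{k_j}\leq m_j)\leq n^{-I(c)+o(1)}$ for all $(m_j)$, with equality when all $m_j=d/p+O(1)$. The event $|m_1/d-1/p|>\delta$ has polynomially small probability, so it contributes negligibly to $\mu_k$ and to $\mu_{k'}$. We conclude with $y=c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
\emph{Step 1: an upper envelope.} For an integer $k\geq2$, the variable $T_k-1$ dominates a sum of independent Bernoulli variables with parameters $1/2,1/2,\ldots,1/k,1/k$. With $H=\sum_{i<k}1/i\in[\log k,1+\log k]$, we get
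\[
\P(T_k\leq m)\leq k^{-2}\sum_{i<m}\frac{(2H)^i}{i!}\leq e^2\,\P\big(\mathrm{Poisson}(2\log k)<m\big).
\]
For $k\in\N^p$, set $\ell_j(k)=\lfloor\log\max(k_j,1)\rfloor$, and call $|\ell(k)|=\sum_j\ell_j(k)$ the level of $k$. The bound above gives
\begin{equation}\label{eq:envelope}
\mu_k\lesssim\P\big(S_j\geq\ell_j(k)\text{ for all }j\big)\leq\bar\gamma(|\ell(k)|).
\end{equation}
Each $\ell\in\N^p$ comes from $O(e^{|\ell|})$ indices $k$. The levels below $L-\sqrt L$ thus hold $o(n)$ indices, and they can be ignored in all the statements.

Fix a level $l\geq L-\sqrt L$. Let $\theta_0=(1/p,\ldots,1/p)$ and $W(\ell)=1+\sqrt d\,\|\ell/l-\theta_0\|$. Given $(S_j)$ with $S\geq l$, at most $(1+S-l)^p$ points $\ell$ of level $l$ satisfy $\ell_j\leq S_j$ for all $j$. Each of them has $W(\ell)\lesssim(1+S-l)(1+\sqrt d\|\theta-\theta_0\|)$. Given $S\geq l$, the overshoot $S-l$ has bounded moments by Lemma~\ref{lem:scale}(i). The variable $\sqrt d\|\theta-\theta_0\|$ also has bounded moments, since $S(\theta-\theta_0)$ is a sum of $d$ i.i.d.\ centered vectors, $S$ is independent of $\theta$ and $\E S=d/2$. Hence, for every $r\geq0$,
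\[
\sum_{|\ell|=l}W(\ell)^r\,\P(S_j\geq\ell_j\text{ for all }j)\lesssim\bar\gamma(l).
\]
By H\"older's inequality, for $a\in(0,1]$ and any set $\mathcal U$ of points of level $l$,
\begin{equation}\label{eq:level}
\sum_{k:\,\ell(k)\in\mathcal U}\mu_k^a\lesssim e^l\,\bar\gamma(l)^a\Big(\sum_{\ell\in\mathcal U}W(\ell)^{-p}\Big)^{1-a},
\qquad \sum_{|\ell|=l}W(\ell)^{-p}\lesssim M(l/L)^{p-1}.
\end{equation}

\emph{Step 2: the case $c<1$.} Here $\tau\asymp\bar\gamma(L_*)/M$. The sum of $(\mu_k/\tau)^a$ over level $l$ is therefore at most
\[
Cn\,e^{l-L_*}(l/L)^{p}\big(\bar\gamma(l)/\bar\gamma(L_*)\big)^a.
\]
Take $a=1/4$ for $l\leq L_*$, and a fixed $a_0\in(1/\alpha,1)$ for $l>L_*$. Lemma~\ref{lem:scale}(i) gives
\begin{equation}\label{eq:geom}
\sum_{k\text{ of level }l}\min\big((\mu_k/\tau)^{1/4},(\mu_k/\tau)^{a_0}\big)\lesssim n\,e^{-\delta|l-L_*|}.
\end{equation}
This implies $N(u)=O(n)$ and the two limits in (i). The bound on $\prod_j(k_j+1)$ follows from~\eqref{eq:envelope}, because $\bar\gamma(L-R)=o(\tau)$ for every fixed $R$.

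If $c=0$, call $k$ regular when $\min_j\ell_j(k)>\sqrt{dL}$. If $c>0$, call it regular when $\max_j|\ell_j(k)-L/p|\leq L^{3/4}$. At a level $l=L_*+O(1)$, the irregular $\ell$ satisfy $\sum W(\ell)^{-p}=o(M)$. For $c>0$, this is because $W\gtrsim L^{1/4}$ on them. For $c=0$, there are $o(L^{p-1})$ of them and $W\gtrsim\sqrt d$ on them. By~\eqref{eq:level} and~\eqref{eq:geom}, only $o(n)$ elements of $\Lambda(u)$ are irregular. These include the elements with a zero coordinate.

The set $\Lambda(u)$ is a union of segments $\{0,\ldots,J-1\}\times\{(k_2,\ldots,k_p)\}$. All but $o(n)$ of its elements lie on segments whose upper half contains a regular index. By Lemma~\ref{lem:ratio}, on such a line the segment of $\Lambda(u')$ has length at least $((u'/u)^{-1/\alpha}-o(1))J$, uniformly. Thus $N(u')\geq(u'/u)^{-1/\alpha}N(u)-o(n)$. Exchanging $u$ and $u'$ completes the proof of (i).

\emph{Step 3: the case $c\geq1$.} Now $\bar\gamma(L_*)/M=o(\tau)$. By~\eqref{eq:level}, the sum of $(\mu_k/\tau)^{1/4}$ over the levels $l\leq L_*$ is $o(n)$. Outside an event of probability $e^{-\delta d}$, all $m_j$ exceed $d/(2p)$, and the Dirichlet density of $\theta$ given $(m_j)$ is $O(d^{(p-1)/2})$ by Stirling's formula. The event in~\eqref{eq:envelope} confines $\theta$ to a simplex of side $(S-l)/S$. So $\mu_k\lesssim\bar\gamma(l)/M=o(\tau)$ at all levels $l\geq L_*$. This proves $N(u)=o(n)$.

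For the second claim, the levels $l\leq L_*$ contribute $o(n\tau)$. The levels in $[L_*,L]$ contribute at most $C\sum_le^l\gamma(l)\lesssim n\tau$, by~\eqref{eq:level} with $a=1$. Finally, let $A$ have sides $h_j$ and $v=n|A|\geq1$. An index of level greater than $L$ has $k_j>v^{1/p}/h_j$ for some $j$. By~\eqref{eq:legendre}, the sum of $\langle\1_A,P_k\rangle^2$ over these indices is $O(|A|v^{-1/p})$. The levels above $L$ therefore contribute at most
\[
C\int\min\big(n|A|,(n|A|)^{-1/p}\big)\,\nu(\rmd A)\lesssim n\gamma(L)\lesssim n\tau,
\]
by~\eqref{eq:volume}.
\end{proof}

\subsection{Proofs related to Section~\ref{sec:small}}

Both propositions use the following lemma. Its one-step computation is the one behind randomly pivoted Cholesky factorization \citep{CETW25}.

\begin{lemma}\label{lem:schatten}
Consider a Gaussian process indexed by a probability space, with variance at most $b$ at every point. Observe it at $m$ i.i.d.\ points, with independent Gaussian errors of variance $\lambda\geq0$. The conditional covariance $\Sigma_m$, seen as an integral operator, satisfies
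\[
\E\tr\Sigma_m^r\leq C_r\,b\,\big((\lambda+b)/m\big)^{r-1}\quad\text{for all integers }r,m\geq1.
\]
\end{lemma}

\begin{proof}
An observation at $y$ gives $\Sigma_{m+1}=\Sigma_m-v\otimes v/(\lambda+\Sigma_m(y,y))$, where $v=\Sigma_m(\cdot,y)$. The mean of $v\otimes v$ over $y$ is $\Sigma_m^2$. If $0\preceq B\preceq A$, then $\tr B^r\leq\tr(A^{r-1}B)$, by Jensen's inequality in an eigenbasis of $B$. Hence
\[
\E\tr\Sigma_m^{r+1}\leq(\lambda+b)\big(\E\tr\Sigma_m^r-\E\tr\Sigma_{m+1}^r\big).
\]
Summing from $\lceil m/2\rceil$ to $m$ and using monotonicity, we get $\E\tr\Sigma_m^{r+1}\leq2(\lambda+b)m^{-1}\E\tr\Sigma^r_{\lceil m/2\rceil}$. The result follows by induction from $\tr\Sigma_m\leq b$.
\end{proof}

We next bound $\nu_m$ from below, using the link between records and random search trees \citep{D88}.

\begin{lemma}\label{lem:density}
Let $0<a<b\leq3/4$, $s=-\log(b-a)$ and $t=-\log\max(a,b-a)$. If $s$ is large enough and $2\leq m\leq2s$, the density of $\nu_m$ at the interval $[a,b)$ is at least
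\[
\delta\,e^{-t^2/(2s)}\,\frac{(2s)^{m-2}}{(m-2)!},
\]
where $\delta>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Take a unit Poisson process of positions and times on $[0,1]\times\R_+$, and split each interval at its earliest point. This produces the totally randomized tree. Two points $(a,y)$ and $(b,y')$ delimit a node if and only if no point between them arrives before $\max(y,y')$. The depth of this node is $2+R(ay)+R'((1-b)y')$. Here $R(ay)$ counts the successive record times met when moving left from $a$, and $R'$ is its independent analogue to the right of $b$. With $h=b-a$, the Mecke formula gives the density
\[
\iint e^{-h\max(y,y')}\,\P\big(R(ay)+R'((1-b)y')=m-2\big)\,\rmd y\,\rmd y'.
\]
We keep only $y,y'\leq1/h$. The variable $R(ay)$ is the number of records among a Poisson$(ay)$ number of i.i.d.\ values. For $J$ values, its generating function is $z(z+1)\cdots(z+J-1)/J!$. Therefore, coefficient by coefficient,
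\[
\int_0^{1/h}\E[z^{R(ay)}]\,\rmd y=\sum_{J\geq0}\frac{\P(\mathrm{Poisson}(a/h)>J)}{a}\,\frac{z\cdots(z+J-1)}{J!}\gtrsim e^t\prod_{1\leq i\leq a/h}\Big(1+\frac zi\Big),
\]
where we kept the terms $J\leq a/h$. The same bound holds for $R'$, with $1-b$ in place of $a$ and without the factor $e^t$.

The density is thus at least $\delta e^t$ times the elementary symmetric function of order $m-2$ in the weights $(1/i)_{i\leq a/h}$ and $(1/i)_{i\leq(1-b)/h}$. Discard the weights with $i\leq32$. The others have sum $w\geq2s-t-C\geq s/2$, and their squares sum to at most $1/16$. Hence $m-2$ independent draws proportional to the weights are distinct with probability at least $1/2$. The symmetric function is then at least $w^{m-2}/(2(m-2)!)\gtrsim(2s-t)^{m-2}/(m-2)!$. Finally, $e^t(1-t/(2s))^{2s}\geq e^{-t^2/(2s)}$ because $t\leq s$.
\end{proof}

Fix $\delta_0\in(0,1/(2p))$ with $2(1-\delta_0)(1-p\delta_0)>c$. Call $\ell\in\R_+^p$ \emph{admissible} if
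\[
L_*\leq|\ell|\leq L\qquad\text{and}\qquad\max_j\big|\ell_j-|\ell|/p\big|\leq\delta_0L/\sqrt d.
\]
The \emph{tent} with center $x$ and half-widths $h_j$ is $\phi(y)=\prod_j(1-|y^j-x^j|/h_j)_+$, and we write $\partial\phi=\partial_1\cdots\partial_p\phi$. Set $B_\ell(x)=1$ if $x$ is at distance at least $e^{-\sqrt L}$ from the boundary of the cube, and $B_\ell(x)=\prod_j\max(x^j\wedge(1-x^j),e^{-\ell_j})^{-1/2}$ otherwise.

\begin{lemma}\label{lem:tent}
For each $u\in\R^n$ there is a function $E_u\geq0$ with $\int E_u^2\leq2^pu^\top\G u$. For each $i$ and admissible $\ell$ there is a variable $\Xi_{i,\ell}$, not depending on $u$, whose conditional moments of every order given $X_i$ are uniformly bounded. They satisfy
\[
\Big|\sum_lu_l\phi(X_l)\Big|\leq\Xi_{i,\ell}\Big(\frac{MB_\ell(X_i)}{e^{|\ell|}\chi(|\ell|)}\Big)^{1/2}\int|\partial\phi|\,E_u
\]
for every tent $\phi$ supported in the cube, with center $X_i$ and half-widths at most $e^{-\ell_j}$. The same holds when $\G$ is built from $2n$ points, with $\nu$, $M$ and $\chi$ unchanged.
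\end{lemma}

\begin{proof}
Push the measure $u(A)^2n(A)^{-1}\nu(\rmd A)$ forward to each of the $2^p$ corners of $A$. Let $E_u^2$ be the density of the absolutely continuous part of the sum of these measures.

Write $x=X_i$ and $h_j=e^{-\ell_j}$. By reflection, assume $x^j\leq1/2$ for all $j$. Consider one coordinate and drop its index. Let $1\leq m\leq d/p+C\sqrt d$. For left endpoints $a\in(0,1)$ with $|a-x|<h$, we have $\nu_m(\rmd a,\rmd b)\geq\rmd a\,\xi_m(\rmd b)$, where $\xi_1=\delta_1$ and, for $m\geq2$,
\[
\xi_m(\rmd b)=\frac{\delta}{B}\,\frac{(-2\log(b-x))^{m-2}}{(m-2)!}\,\1_{\{2h\leq b-x\leq h^{1-\delta_0}\}}\,\rmd b.
\]
Here $B$ is the factor of $B_\ell(x)$ for this coordinate. This follows from Lemma~\ref{lem:density}, which applies by the choice of $\delta_0$. Indeed, $b-a\asymp b-x$, $\max(a,b-a)\gtrsim\max(x,h)$, and $e^{-t^2/(2s)}$ is at least $e^{-t/2}$ and is bounded below when $t\leq2\sqrt L$. Integration gives $\int\xi_m(\rmd b)/(b-x)\gtrsim B^{-1}(2\ell)^{m-1}/(m-1)!$.

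Let $\xi$ be the mixture of the $\otimes_j\xi_{m_j}$, restricted to the vectors with $m_j\geq1$ and $|m_j-d/p|\leq C\sqrt d$. These vectors have total probability bounded below. For each of them, Stirling's formula for the multinomial law with $d-p$ trials and probabilities $\ell_j/|\ell|$ gives
\[
\prod_j\frac{(2\ell_j)^{m_j-1}}{(m_j-1)!}\gtrsim d^{-(p-1)/2}\frac{(2|\ell|)^{d-p}}{(d-p)!}\asymp\frac{e^{2|\ell|}\gamma(|\ell|)}{M}.
\]
With $V(b)=\prod_j(b^j-x^j)$, we deduce that
\[
z:=\int\frac{\xi(\rmd b)}{V(b)}\gtrsim\frac{n\,e^{|\ell|}\chi(|\ell|)}{MB_\ell(x)}.
\]
Every $b$ in the support of $\xi$ lies beyond the support of $\phi$, so that $\phi=\int\partial\phi(a)\1_{[a,b)}\,\rmd a$. Averaging over $b$,
\[
\sum_lu_l\phi(X_l)=\int\partial\phi(a)\int u([a,b))\,\frac{\xi(\rmd b)}{zV(b)}\,\rmd a.
\]
By the Cauchy--Schwarz inequality, for almost every $a$ the inner integral is at most $E_u(a)\,\Xi\,(n/z)^{1/2}$ in absolute value, where
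\[
\Xi^2=\int\frac{n([x-h,b))}{nV(b)}\,\frac{\xi(\rmd b)}{zV(b)}.
\]
Given $X_i$, the count $n([x-h,b))$ is one plus a binomial variable with mean $O(nV(b))$, and $nV(b)\geq1$. Minkowski's inequality bounds the moments of $\Xi$. We take for $\Xi_{i,\ell}$ a constant multiple of $\Xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
(i) Take $\ell_j=L/p$ and $h=n^{-1/p}$. Let $h'_{ij}$ be the sup-norm distance from $X_i$ to the nearest other observation in the cone $\{y:|y^j-X_i^j|=\|y-X_i\|_\infty\}$. Set $h_{ij}=\min(h,h'_{ij},X_i^j,1-X_i^j)$. The tent with center $X_i$ and half-widths $h_{ij}$ vanishes at all other observations. Lemma~\ref{lem:tent} and the Cauchy--Schwarz inequality give
\[
u_i^2\leq\frac{2^pM}{\gamma(L)}\,Z_i\int_{\|a-X_i\|_\infty\leq h}E_u(a)^2\,\rmd a,\qquad Z_i=\Xi_{i,\ell}^2\,B_\ell(X_i)\prod_j\frac{h}{h_{ij}}.
\]
With high probability, no cube of side $2h$ contains more than $L$ observations. Dividing by $Z_i$ and summing, we obtain $\sum_iu_i^2/Z_i\leq L^C\tau^{-1}u^\top\G u$, which is the matrix inequality.

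The cones are disjoint up to null sets. A union bound gives $\P(h'_{ij}\leq y_jh\text{ for }j\in J\mid X_i)\leq\prod_{j\in J}(2y_j)^p$ for every set $J$ of coordinates. Since $p\geq2$, the product $\prod_j\max(1,h/h'_{ij})$ has a bounded conditional moment of order $3/2>q$. With high probability, all observations are at distance at least $n^{-2}$ from the boundary. On the event that $X_i$ is, the expectation of $Z_i^q$ is at most
\[
C\Big(\int_{n^{-2}}^{1/2}\max(x,h)^{-q/2}\max(1,h/x)^q\,\rmd x\Big)^p\lesssim\big(1+h^{q/2}n^{2(q-1)}\big)^p\lesssim1.
\]
Markov's inequality concludes.

(ii) Let $\mathcal N(\lambda)=\#\{j:\vartheta_j\leq\lambda\}$ and $q''\in(q',q)$. By (i), there is $C_1$ such that, with high probability, $\mathcal N(\lambda)\leq nL(L^C\lambda)^q\leq n\lambda^{q''}$ for all $\lambda\leq L^{-C_1}$. Summing over dyadic $\lambda$, we see that it suffices to prove
\begin{equation}\label{eq:middle}
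\E\mathcal N(\lambda)\lesssim n\lambda^2\quad\text{uniformly for }L^{-C_1}\leq\lambda\leq1.
\end{equation}
Add $n$ independent points to the design. Let $\hat\G$ be the matrix built from the $2n$ points, and $\mathbf B=\lambda\tau(\hat\G+\lambda\tau)^{-1}$. We first bound $\mathbf B_{11}$ by averaging tents of many shapes.

Fix $a\in(0,1/4)$ so small that $v:=M\lambda^{2a}\geq\sqrt M$ in the range of~\eqref{eq:middle}. Consider the admissible $\ell\in\N^p$ with $|\ell|\geq l_0:=\lceil L-\log v\rceil$. Their number at each level is of order $M$. Give them weights $\pi_\ell$ proportional to $\chi(|\ell|)$ and summing to one. Then
\[
\pi_\ell\asymp\frac{\chi(|\ell|)}{M\tau_v}\lesssim\frac1M,\qquad \tau_v:=\sum_{l_0\leq l\leq L}\chi(l)\gtrsim\lambda^{2a}\tau,
\]
where the last bound uses $|(\log\chi)'|\leq1$ on $[L_*,L]$.

Condition on $X_1$, assumed at distance at least $e^{-\sqrt L}$ from the boundary. This excludes an event of probability $O(\lambda^2)$. Let $\phi_\ell$ be the tent with center $X_1$ and half-widths $e^{-\ell_j}$, let $R_\ell$ be its support, and set $g=\sum_\ell\pi_\ell\phi_\ell$. We have $|\partial\phi_\ell|=e^{|\ell|}\1_{R_\ell}$. The functions $e^{|\ell|/2}\1_{R_\ell}$ have inner products $2^pe^{-\|\ell-\ell'\|_1/2}$, so their Gram matrix has bounded norm. Lemma~\ref{lem:tent} therefore gives
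\[
\Big(\sum_lu_lg(X_l)\Big)^2\leq\frac{C}{\tau_v}\Big(\sum_\ell\pi_\ell\,\Xi_{1,\ell}^2\Big)\,u^\top\hat\G u.
\]
Since $g(X_1)=1$, we can write $u_1=\sum_lu_lg(X_l)-\sum_{l\neq1}u_lg(X_l)$. The Cauchy--Schwarz inequality yields
\[
\mathbf B_{11}=\sup_{u\neq0}\frac{\lambda\tau\,u_1^2}{u^\top(\hat\G+\lambda\tau)u}\leq C\lambda^{1-2a}\sum_\ell\pi_\ell\,\Xi_{1,\ell}^2+\sum_{l\neq1}g(X_l)^2.
\]
The intersection of $r$ boxes $R_\ell$ has volume $2^pe^{-|\ell'|}$, where $\ell'$ is the coordinatewise maximum of their indices. At level $l_0+i$ there are $O(M(1+i)^p)$ possible $\ell'$, and each comes from $O((1+i)^{pr})$ tuples. Hence $n\int g^r\lesssim vM^{1-r}$. By Rosenthal's inequality, for integers $r\geq2$,
\[
\E\Big[\Big(\sum_{l\neq1}g(X_l)^2\Big)^r\,\Big|\,X_1\Big]\lesssim(v/M)^r+vM^{1-2r}\lesssim\lambda^{2ar}.
\]
Markov's inequality with $r$ large gives $\P(\mathbf B_{11}>\lambda^a)\lesssim\lambda^2$.

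It remains to pass from diagonal entries to eigenvalues. Adding points increases every $n(A)$, so the block of $\hat\G$ on the first $n$ indices is $\preceq\G$. The Schur complement of $\mathbf B$ onto these indices therefore dominates $\lambda\tau(\G+\lambda\tau)^{-1}$, and has at least $\mathcal N(\lambda)$ eigenvalues $\geq1/2$. This Schur complement is the covariance of a Gaussian vector with covariance $\mathbf B$, given its last $n$ coordinates. By exchangeability, we may condition on a uniformly chosen set of $n$ coordinates instead. Conditioning on $n$ coordinates drawn with replacement only increases the covariance.

Now replace by zero the coordinates with $\mathbf B_{ii}>\lambda^a$. This increases the conditional covariance of the other coordinates, so by interlacing the count drops by at most the number of replaced coordinates. Lemma~\ref{lem:schatten}, on $\{1,\ldots,2n\}$ with no observation error and $b=\lambda^a$, gives $\E\mathcal N(\lambda)\lesssim n\lambda^2+n\lambda^{ar}$. This proves~\eqref{eq:middle}.
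\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
\emph{Step 1: a deterministic kernel.} Let $\cH^\sharp$ be the Hilbert space with reproducing kernel $\cC^\sharp/(n\tau)$. Let $\Sigma_m$ be the covariance of the corresponding Gaussian process, given observations at $X_1,\ldots,X_m$ with errors of unit variance. Then $\Sigma_n$ is the reproducing kernel for the norm $\|g\|_\sharp^2=\|g\|_{\cH^\sharp}^2+\sum_ig(X_i)^2$.

Set $m=\lceil n/2\rceil$. We claim that $\Sigma_m(X,X)$ is bounded in probability. Let $B$ be the Gram matrix of $\cC^\sharp/(n\tau)$ at $X_0=X,X_1,\ldots,X_m$, so that $(B+I)^{-1}_{00}=1/(1+\Sigma_m(X,X))$. Let $\eta'>0$. By Proposition~\ref{prop:count}, there is $u$ such that the projection $\Pi$ onto the $P_k$, $k\in\Lambda(u)$, has rank at most $\eta'n$ and $\tr(\Pi^\perp\cC^\sharp\Pi^\perp)\lesssim n\tau$. Since $\cC^\sharp\preceq2\Pi\cC^\sharp\Pi+2\Pi^\perp\cC^\sharp\Pi^\perp$, we get $B\preceq B_1+B_2$ for Gram matrices with $\rank B_1\leq\eta'n$ and $\E\tr B_2\lesssim n$. Let $y$ be the projection of the basis vector $e_0$ onto $\ker B_1$. By exchangeability, $\E[1-y_0]\leq2\eta'$ and $\E[y^\top B_2y]\lesssim1$. The claim follows from $(B+I)^{-1}_{00}\geq y_0^2/(1+y^\top B_2y)$.

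We can thus take $\Omega=\{x:\Sigma_m(x,x)\leq b\}$ with $b$ a large constant. Given $X_1,\ldots,X_m$, apply Lemma~\ref{lem:schatten} to the process multiplied by $\1_\Omega$ and to the remaining $n-m$ points. This gives $\E\tr(n\1_\Omega\Sigma_n\1_\Omega)^r\lesssim n$ for every $r$. So, for $R\geq4$,
\begin{equation}\label{eq:sharp}
n\int_\Omega g^2\leq R\|g\|_\sharp^2
\end{equation}
on a subspace of $\cH^\sharp$ whose codimension has expectation $O(nR^{-r})$.

\emph{Step 2: the empirical kernel.} Call a leaf sparse if $1\leq n(A)<(1+n|A|)/R$. Split the minimal representation of $g\in\cH$ as $g=g_1+g_2$, where $g_2$ comes from the sparse leaves. Then $\|g_1\|_{\cH^\sharp}^2\leq R\tau\|g\|_\cH^2$. On $(\cH,\|\cdot\|_*)$, the quadratic form $n\int g_2^2+\sum_ig_2(X_i)^2$ has trace at most
\[
\Theta=\tau^{-1}\int_{\text{sparse}}(1+n|A|)\,\nu(\rmd A).
\]
A sparse leaf has $n|A|>R-1$ and $n(A)<n|A|/2$. Chernoff's bound and~\eqref{eq:volume} give $\E\Theta\lesssim ne^{-\delta R}$. On a subspace of codimension at most $\Theta$, the form is bounded by $\|g\|_*^2$, and therefore $\|g_1\|_\sharp^2\lesssim R\|g\|_*^2$.

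Let $s_1\geq s_2\geq\cdots$ be the eigenvalues of the form $n\int_\Omega g^2$ on $(\cH,\|\cdot\|_*)$. With~\eqref{eq:sharp}, we obtain $\E\#\{j:s_j>CR^2\}\lesssim nR^{-r}$ for every $r$. Hence $\E\sum_{j\leq n}s_j^r=O(n)$ for every $r$. By Ky Fan's inequality, this sum bounds the supremum in the statement.

\emph{Step 3: the case $c\geq1$.} Let $u>0$. We have $n\int g_1^2\leq(u/R)\|g_1\|_{\cH^\sharp}^2$ on a subspace of codimension $N(u/R)=o(n)$. We also have $n\int g_2^2\leq u\|g\|_*^2$ on a subspace of codimension at most $\Theta/u$. Letting $n\to\infty$ and then $R\to\infty$, we get $\E\#\{j:s_j>4u\}=o(n)$. Together with the bound of Step~2 for the exponent $2r$, this gives $\E\sum_{j\leq n}s_j^r=o(n)$.
\end{proof}

\subsection{Proofs related to Section~\ref{sec:bv}}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $f_D$ be the Bernstein polynomial of $f$, with degree $D\geq2$ in each variable. Then $\|f-f_D\|_\infty\lesssim D^{-\varsigma/2}$. Since $d\geq p$, all $m_j$ are positive with probability at least $p!/p^p$, so that $\mu_k\gtrsim\prod_j(k_j+1)^{-2}$. Hence $\|\cC^{-1}f_D\|_\infty\leq D^C$, and $f_D=\int\varphi(A)\1_A\,\nu(\rmd A)$, where $\varphi(A)$ is the mean of $\cC^{-1}f_D$ over $A$. Let $\tilde f_D$ be the same integral restricted to nonempty leaves. It agrees with $f_D$ on the sample and, by~\eqref{eq:volume},
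\begin{equation}\label{eq:approx}
\|\tilde f_D\|_\cH^2\leq nD^C,\qquad\E\|f_D-\tilde f_D\|_{L^1}\leq D^C\int|A|e^{-n|A|}\,\nu(\rmd A)\lesssim D^C\tau.
\end{equation}
Write $f-\cI f=(f-\tilde f_D)+(\tilde f_D-\cI\tilde f_D)-\cI(f-f_D)$. The second term vanishes on the sample, so its squared norm $\|\cdot\|_*^2$ is at most $n\tau D^C$. By Proposition~\ref{prop:small}(i), the squared norm of the third term is at most $nL^CD^{-\varsigma}$ with high probability. Take $D=\lceil n^\delta\rceil$ with $\delta$ small, and apply Lemma~\ref{lem:scale}(ii) and~\eqref{eq:transfer}.
\end{proof}

For the variance, we first study the regularized weights $w^\lambda(x)=(\G+\lambda\tau)^{-1}\mathbf g(x)$. Equation~\eqref{eq:kappa} below is a local version of the learning curve equation of \citet{SH02}. We derive it by the leave-one-out method of random matrix theory \citep{BS10}.

\begin{lemma}\label{lem:ridge}
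Let $c<1$. Every subsequence has a further subsequence along which, for some $b>0$ and all $\lambda>0$,
\[
1+|w^\lambda(X)|^2\to\partial_\lambda\kappa(X,\lambda),\qquad\max_i|w_i^\lambda(X)|\to0,\qquad\sum_iw_i^\lambda(X)^2|X_i-X|^2\to0
\]
in probability, where $\kappa(x,\lambda)$ is the positive solution of
\begin{equation}\label{eq:kappa}
\kappa=\lambda+b\,\omega(x)\,\kappa^{1-1/\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Take a subsequence along which $N(1)/n$ converges to some $b_0\geq0$, and fix $\lambda>0$. For $u\in(0,1)$, set
\[
\Lambda=\Lambda(u),\quad a_k=\min(\mu_k/\tau,1/u),\quad\mathbf A=\mathrm{diag}(a_k)_{k\in\Lambda},\quad\psi(x)=n^{-1/2}(P_k(x))_{k\in\Lambda}.
\]

\emph{Step 1: reduction to the kernel $\psi(x)^\top\mathbf A\psi(y)$.} Let $X_0=X$ and $n^+(A)=n(A)+\1_A(X)$. Define $B^0,B^1,B^2$ as the matrices with entries $\tau^{-1}\int\1_A(X_i)\1_A(X_l)\,m(A)^{-1}\nu(\rmd A)$, $0\leq i,l\leq n$, where $m(A)$ is respectively $\max(n(A),1)$, $n^+(A)$ and $n|A|$. Let $B^3=(\psi(X_i)^\top\mathbf A\psi(X_l))_{i,l}$ and $R^s=(B^s+\lambda)^{-1}$. Block inversion gives
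\begin{equation}\label{eq:block}
R^0e_0=R^0_{00}\,\big(1,-w^\lambda(X)\big).
\end{equation}
We claim that $|R^0e_0-R^3e_0|\to0$ in probability, as $n\to\infty$ and then $u\to0$. We use three elementary facts on positive semidefinite matrices $B,B'$ with resolvents $R,R'$. First, $\|R-R'\|_{\mathrm{HS}}^2\lesssim\rank(B-B')$. Second, $\|R-R'\|_{\mathrm{HS}}^2\lesssim\tr|B-B'|$. Third, $\|R-R'\|\lesssim\eta$ if $(1-\eta)B\preceq B'\preceq(1+\eta)B+\eta I$ with $\eta\leq1/2$.

Fix $\eta>0$. We have $B^1\preceq B^0\preceq(1+\eta)B^1+E$, where $E$ is the contribution to $B^0$ of the leaves that contain $X$ and have $n(A)<1/\eta$. By~\eqref{eq:volume}, $\E\tr E\lesssim\gamma(L)/\tau\to0$. So $\|R^0-R^1\|\to0$ in probability.

Next, consider the leaves with $|n^+(A)/(n|A|)-1|>\eta$. By Chernoff's bound and~\eqref{eq:volume}, their expected contribution to $\tr B^1+\tr B^2$ is at most $C\tau^{-1}\int e^{-\delta n|A|}\nu(\rmd A)=o(n)$; here we use $c<1$. So $\E\|R^1-R^2\|_{\mathrm{HS}}^2=o(n)$.

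Finally, $B^2$ is the Gram matrix of $\cC/(n\tau)$. Thus $B^2-B^3$ is the sum of two positive semidefinite matrices, one of rank at most $N(1/u)$ and one of expected trace at most $2\tau^{-1}\sum_{k\notin\Lambda}\mu_k$. By Proposition~\ref{prop:count}, $\limsup_nn^{-1}\E\|R^2-R^3\|_{\mathrm{HS}}^2\to0$ as $u\to0$. The claim follows because, by exchangeability, $\E|R^1e_0-R^3e_0|^2=\E\|R^1-R^3\|_{\mathrm{HS}}^2/(n+1)$.

In Steps 2 to 5, $u$ is fixed and constants may depend on it. Let $\psi_i=\psi(X_i)$ and
\[
Q=\Big(\mathbf A^{-1}+\lambda^{-1}\sum_{i=1}^n\psi_i\psi_i^\top\Big)^{-1},\qquad\kappa_n(x)=\lambda+\psi(x)^\top Q\psi(x).
\]
Define $Q_{-i}$ and $\kappa_{-i}$ by omitting the $i$th point. We have $\|Q\|\lesssim1$ and, by~\eqref{eq:legendre}, $|\psi|^2\lesssim\omega$. The Woodbury and Sherman--Morrison formulas give
\begin{equation}\label{eq:sm}
R^3e_0=\frac{(1,-\tilde w)}{\kappa_n(X)},\qquad\tilde w_i=\frac{\psi(X)^\top Q_{-i}\psi_i}{\kappa_{-i}(X_i)},\qquad\frac{Q\psi_i}{\lambda}=\frac{Q_{-i}\psi_i}{\kappa_{-i}(X_i)}.
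\end{equation}

\emph{Step 2: concentration.} We need a Nikolskii inequality, of a kind familiar for hyperbolic crosses \citep{DTU18}: for $g=\sum_kc_kP_k$,
\begin{equation}\label{eq:L4}
\int\frac{g^4}{\omega}\lesssim\Big(\sum_kc_k^2\prod_j(k_j+1)^{1/2}\Big)^2.
\end{equation}
In dimension one, the $P_k/\sqrt\omega$ are uniformly bounded and orthonormal in $L^2(\omega)$. Let $g_i$ be the part of $g/\sqrt\omega$ with $2^i\leq k+1<2^{i+1}$, so that $\|g_i\|_\infty\lesssim2^{i/2}\|g_i\|_{L^2(\omega)}$. For $i_1\leq\cdots\leq i_4$, bounding the first two factors uniformly gives
\[
\int|g_{i_1}g_{i_2}g_{i_3}g_{i_4}|\,\omega\lesssim2^{-(i_4-i_1)/4}\prod_{s=1}^42^{i_s/4}\|g_{i_s}\|_{L^2(\omega)}.
\]
Summing proves~\eqref{eq:L4} for $p=1$. Minkowski's integral inequality extends it one coordinate at a time.

Let $g(x,y)=\psi(x)^\top Q_{-1}\psi(y)$. Then $n\int g(x,y)^2\rmd y\lesssim\omega(x)$, and symmetrically in $y$. By~\eqref{eq:L4} and Proposition~\ref{prop:count}(i), the integral of $ng^4$ over $\{\omega(x)\leq R,\ \omega(y)\leq R\}$ tends to zero uniformly in the sample, for each $R$. The integral of $ng^2$ over the complement is at most $C\int_{\omega>R}\omega$. Hence
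\begin{equation}\label{eq:deloc}
n\,\E\big[\min(g^2,g^4)(X,X_1)\big]\to0.
\end{equation}
By~\eqref{eq:sm} and a union bound, $\max_i|\tilde w_i|\to0$ in probability. Moreover, $\kappa_{-1}(x)-\kappa_n(x)=g(x,X_1)^2/\kappa_{-1}(X_1)$, and this is also at most $C\omega(x)$. The Efron--Stein inequality gives
\[
\mathrm{Var}\,\kappa_n(x)\leq n\,\E\big(\kappa_{-1}(x)-\kappa_n(x)\big)^2\lesssim\omega(x)\,n\,\E\big[\min(g^2,g^4)(x,X_1)\big].
\]
Set $V(x)=1/\E\kappa_{-1}(x)$. By~\eqref{eq:deloc}, both $1/\kappa_n(X)-V(X)$ and $1/\kappa_{-1}(X_1)-V(X_1)$ tend to zero in probability.

\emph{Step 3: an approximate equation for $V$.} For a bounded function $U\geq0$, let $T_U=n\int U\psi\psi^\top$, $Q_U=(\mathbf A^{-1}+T_U)^{-1}$ and $q_U=\psi^\top Q_U\psi$. The resolvent identity and~\eqref{eq:sm} give
\[
\E Q-Q_V=\Big(\E[Q-Q_{-1}]\,T_V+n\,\E\Big[Q_{-1}\psi_1\psi_1^\top\Big(V(X_1)-\frac1{\kappa_{-1}(X_1)}\Big)\Big]\Big)Q_V.
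\]
The first term has bounded trace norm. The second has trace norm $o(n)$, by Step~2 and dominated convergence. Since $\int|\psi^\top E\psi|\leq\tr|E|/n$ for every matrix $E$, we conclude that
\begin{equation}\label{eq:fixed}
1/V-\lambda-q_V\to0\quad\text{in }L^1.
\end{equation}

\emph{Step 4: an explicit approximate solution.} By Proposition~\ref{prop:count}(i), the measure $n^{-1}\sum_{k\in\Lambda}\delta_{a_k}$ converges weakly. Its limit $m_u$ is the image of $b_0\alpha^{-1}a^{-1-1/\alpha}\1_{\{a>u\}}\rmd a$ under $a\mapsto\min(a,1/u)$. Let $\kappa^u(x,\lambda)$ be the unique positive solution of
\[
\kappa=\lambda+\omega(x)\int\frac{a\kappa}{a+\kappa}\,m_u(\rmd a).
\]
The function $U=1/\kappa^u(\cdot,\lambda)$ extends continuously to the closed cube. We show that it satisfies~\eqref{eq:fixed} too, by an argument of Szeg\H{o} type.

For $t\in[0,1/\lambda]$, view $D_t=(\mathbf A^{-1}+t)^{-1}$ as a diagonal operator on $L^2$ that vanishes outside $\Lambda$. Its entries are bounded and nonincreasing in each $k_j$. By Proposition~\ref{prop:count}(i), only $o(n)$ coordinate lines meet $\Lambda$. Multiplication by $x^j$ is tridiagonal in the Legendre basis, so the commutators satisfy
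\begin{equation}\label{eq:comm}
\|[x^j,D_t]\|_{\mathrm{HS}}^2=o(n).
\end{equation}
By the Leibniz rule and polynomial approximation, $\|[U,D_t]\|_{\mathrm{HS}}^2=o(n)$ as well. Therefore
\[
\int\big|(T_U-U(x))D_t\psi(x)\big|^2\rmd x\leq n^{-1}\|[U,D_t]\|_{\mathrm{HS}}^2\to0.
\]
Since $t\mapsto D_t$ is uniformly Lipschitz, a finite grid of values of $t$ shows that this integral also tends to zero with $t=U(x)$. By the resolvent identity, $q_U(x)-\psi(x)^\top D_{U(x)}\psi(x)\to0$ in $L^1$.

Now fix an interior point $x$. By~\eqref{eq:legendre}, $|\sum_{k<J}(P_k(x^j)^2-\omega(x^j))|\leq\eta J+C_{\eta,x}$ for every $\eta>0$. Apply this along the $o(n)$ lines of each level set of the entries of $D_t$, one coordinate at a time. We get $\psi(x)^\top D_t\psi(x)-\omega(x)\tr D_t/n\to0$. By dominated convergence and the definition of $U$, we have $1/U-\lambda-q_U\to0$ in $L^1$.

\emph{Step 5: stability.} By the Cauchy--Binet formula, $\det(\mathbf A^{-1}+T_{V^{1-s}U^s})$ is a positive mixture of exponential functions of $s$, so its logarithm is convex. Comparing the derivatives at $s=0$ and $s=1$ gives $\int\log(U/V)\,(Uq_U-Vq_V)\geq0$. Therefore
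\[
\lambda\int(U-V)\log\frac UV\leq\int\Big|\log\frac UV\Big|\,\big(|1-\lambda U-Uq_U|+|1-\lambda V-Vq_V|\big).
\]
Both $U$ and $V$ lie between $1/(\lambda+C\omega)$ and $1/\lambda$. The integrand on the right is thus dominated by $C\omega\log(2+\omega)\in L^1$, and it tends to zero in measure by Steps 3 and 4. So $V\to U$ in measure, and $\kappa_n(X)\to\kappa^u(X,\lambda)$ in probability.

\emph{Step 6: conclusion.} Writing $\kappa_n(X)=1/R^3_{00}$ as a Schur complement shows that it is concave in $\lambda$, with derivative $1+|\tilde w|^2$. Convergence for every $\lambda>0$ then implies $1+|\tilde w|^2\to\partial_\lambda\kappa^u(X,\lambda)$ in probability. With $\mathbf X=\mathrm{diag}(X_i^j)_i$, Equation~\eqref{eq:comm} at $t=0$ gives $\E\|[\mathbf X,B^3]\|_{\mathrm{HS}}^2=o(n)$. The same holds for $[\mathbf X,R^3]=-R^3[\mathbf X,B^3]R^3$. By exchangeability, $\sum_i\tilde w_i^2|X_i-X|^2\to0$ in probability.

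As $u\to0$, $\kappa^u$ increases to the solution $\kappa$ of~\eqref{eq:kappa} with $b=b_0\alpha^{-1}\int_0^\infty a^{-1/\alpha}(1+a)^{-1}\rmd a$, which is finite since $\alpha>1$. The derivatives in $\lambda$ converge by concavity. Step~1, \eqref{eq:block} and~\eqref{eq:sm} now transfer the three limits from $\tilde w$ to $w^\lambda(X)$. They also show that $R^1_{00}\to1/\kappa(X,\lambda)$.

If $b$ were zero, then $\E\tr(\lambda R^1)/(n+1)\to1$, and all but a vanishing fraction of the eigenvalues of $B^1$ would tend to zero. This contradicts Proposition~\ref{prop:small}(ii) for the sample of size $n+1$. Hence $b>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Let $u_j$ be orthonormal eigenvectors of $\G$. The functions $g_j=u_j^\top\mathbf g$ are orthogonal for $\|\cdot\|_*$, with $\|g_j\|_*^2=\tau^2\vartheta_j(1+\vartheta_j)$. Take $\Omega$ from Proposition~\ref{prop:sampling} and set $y_j=n\int_\Omega g_j^2/\|g_j\|_*^2$. Then
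\[
\int_\Omega|w|^2=\frac1n\sum_j\Big(1+\frac1{\vartheta_j}\Big)y_j,\qquad\int_\Omega|w-w^\lambda|^2=\frac1n\sum_j\Big(\frac{\lambda}{\lambda+\vartheta_j}\Big)^2\Big(1+\frac1{\vartheta_j}\Big)y_j.
\]
If $c\geq1$, the first sum tends to zero in probability, by H\"older's inequality and Propositions~\ref{prop:small}(ii) and~\ref{prop:sampling}. Since $\P(X\notin\Omega)$ is arbitrarily small, the result follows.

If $c<1$, bound $(\lambda/(\lambda+\vartheta_j))^2$ by $(\lambda/\vartheta_j)^a$ with $a=(q-1)/2$. The same argument bounds the second sum by $\lambda^a$ times a variable that is bounded in probability and does not depend on $\lambda$. Thus $|w(X)-w^\lambda(X)|\to0$ in probability, as $n\to\infty$ and then $\lambda\to0$. In~\eqref{eq:kappa}, $\kappa$ has a positive limit as $\lambda\to0$ because $b>0$. Therefore
\[
\partial_\lambda\kappa=\frac1{1-(1-1/\alpha)(1-\lambda/\kappa)}\longrightarrow\alpha.
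\]
Lemma~\ref{lem:ridge} gives the result, with the limit $\alpha-1=1-c$ along every subsequence.
\end{proof}

\subsection{Proofs related to Section~\ref{sec:adaptive} and proofs of Theorems~\ref{thm:main} and~\ref{thm:deep}}

We identify a function with the vector of its values on the sample, and write $\eps=(\eps_i)_i$. With high probability, $|\eps|_n+|\rr_0|_n+|\bar Y|\leq C$ and $\|\rr_0\|_\infty\leq L$, and we work on this event. Then~\eqref{eq:rho} and~\eqref{eq:residual} give
\begin{equation}\label{eq:energy}
\varrho_t\leq C,\qquad n^{-1}\|\hat F_t'\|_\cH^2\leq C\langle\rr_t,\G_t\rr_t\rangle_n,\qquad\int_0^\infty\langle\rr_t,\G_t\rr_t\rangle_n\,\rmd t\leq C.
\end{equation}
Set $\eta_t=4\beta d\|\rr_t\|_\square^2$. If $\eta_t\leq1/2$, then $|\varrho_t-1|\leq\eta_t$, so that
\begin{equation}\label{eq:perturb}
\G_t\succeq\G/2,\qquad|\langle u,(\G_t-\G)v\rangle_n|\leq\eta_t\langle u,\G u\rangle_n^{1/2}\langle v,\G v\rangle_n^{1/2}.
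\end{equation}
These facts and the next lemma hold for every value of $c$.

\begin{lemma}\label{lem:late}
Suppose that $\G\succeq n^{-C}I$, that $1\leq t_0\leq n$ and that $\eta_t\leq1/L$ for all $t\geq t_0$. Then
\[
\int_{t_0}^\infty\langle\rr_t,\G\rr_t\rangle_n^{1/2}\,\rmd t\lesssim\sqrt{L\,U(t_0)},\qquad\text{where }U(t)=\langle\rr_t,\G^{-1}\rr_t\rangle_n+t|\rr_t|_n^2.
\]
\end{lemma}

\begin{proof}
Let $y^2=\langle\rr_t,\G\rr_t\rangle_n$. By~\eqref{eq:perturb},
\[
U'\leq-|\rr_t|_n^2+2\eta_t\sqrt U\,y-ty^2\leq2\eta_t^2U/t-ty^2/2.
\]
With $T=n^{C+2}$, Gr\"onwall's lemma gives $\int_{t_0}^Tty^2\,\rmd t\lesssim U(t_0)$. The Cauchy--Schwarz inequality bounds $\int_{t_0}^Ty\,\rmd t$ as required. The rest of the integral is negligible, since $y\leq|\rr_{t_0}|_n\exp(-(t-t_0)n^{-C}/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
All estimates below hold with high probability. Since $c<2$, Chernoff's bound gives $\E\tr\G\leq n\,\E\min(1,e^{S-L})\leq n^{1-\delta}$. So we can fix $\delta_1\in(0,1/4)$ such that
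\[
\zeta:=\langle\eps,\G\eps\rangle_n^{1/2}\leq n^{-4\delta_1},\qquad\tau\leq n^{-4\delta_1}.
\]
Set $t_0=n^{\delta_1}$. We also have
\begin{equation}\label{eq:noise}
\sup_{t\geq0}\|e^{-t\G}\eps\|_\square^2\leq L^2/n.
\end{equation}
Indeed, given the design, each $(e^{-t\G}\eps)(A)/\sqrt{n(A)}$ is sub-Gaussian with a bounded parameter. It is $C\sqrt n$-Lipschitz in $t$, and it is negligible after a polynomial time by Proposition~\ref{prop:small}(i). Boxes cut out at most $(n+1)^{2p}$ subsets of the sample, so a union bound over boxes and a time grid proves~\eqref{eq:noise}.

\emph{Step 1: the density $\varrho_t$ becomes bounded below.} The vector $z_t=\rr_t-\eps-e^{-t}(f-\bar Y)$ satisfies $z_0=0$ and
\[
z_t'=-\G_tz_t-\G_t\eps-e^{-t}(\G_tf-f).
\]
We have $|\G_t\eps|_n\leq C\zeta$. By Jensen's inequality,
\[
|\G_tf-f|_n^2\leq\frac Cn\sum_i\int\1_A(X_i)\,\mathrm{diam}(A)^{2\varsigma}\,\nu(\rmd A).
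\]
The right side is an average of bounded i.i.d.\ variables with mean at most $C\,\E e^{-2\varsigma S_1}\leq Ce^{-\delta d}$. It is thus at most $Ce^{-\delta d}+n^{-1/4}$. For $t\in[L,t_0]$, we deduce $|\rr_t-\eps|_n\lesssim e^{-\delta d}+n^{-\delta}$. By~\eqref{eq:noise}, $d\|\rr_t\|_\square^2\leq C$, and by~\eqref{eq:rho}, $\G_t\succeq\G/C$ on this interval.

\emph{Step 2: the signal is fitted by time $t_0$.} We adapt an argument of \citet{DT96} for greedy algorithms. Let $\varpi=n^{-\delta_2}$, where $\delta_2>0$ will be small compared with $\delta_1$. The constants in this step do not depend on $\delta_2$. Set
\[
u_t=\rr_t-\eps=f-\hat F_t,\qquad a=|u_t|_n^2,\qquad y=\langle u_t,\G_tu_t\rangle_n^{1/2}.
\]
Choose $D\leq\varpi^{-C}$ with $\|f-f_D\|_\infty\leq\sqrt\varpi/2$. By~\eqref{eq:approx} and~\eqref{eq:energy}, the vector $u_t-(f-f_D)$ is the restriction of an element of $\cH$ with norm at most $\sqrt n\,b(t)$, where
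\[
b(t)=\varpi^{-C}+C\int_0^t\langle\rr_s,\G_s\rr_s\rangle_n^{1/2}\,\rmd s\leq\varpi^{-C}+C\sqrt t.
\]
Recall that $|u^\top g|\leq\|g\|_\cH(u^\top\G u)^{1/2}$ for $g\in\cH$. On $[L,t_0]$, we obtain
\[
a\leq\sqrt{a\varpi}/2+Cby,\qquad a'\leq-y^2+C\zeta^2,\qquad b'\leq C(y+\zeta).
\]
Suppose that $a\geq\varpi$ on the whole interval. Then $y\geq a/(Cb)\geq n^{-2\delta_1}$, which is much larger than $\zeta$. Hence $a'\leq-y^2/2$ and $b'\leq Cy$, so that $(\log a)'\leq-(\log b)'/C$. It follows that $b\leq b(L)(a(L)/\varpi)^C\leq\varpi^{-C}$, and then $a'\leq-\varpi^C$. For $\delta_2$ small this makes $a(t_0)$ negative, which is impossible. So $a<\varpi$ at some time in $[L,t_0]$. As $|u_t|_n$ grows at rate at most $C\zeta$, we conclude that $|\rr_{t_0}-\eps|_n^2\leq4\varpi$.

\emph{Step 3: the scores stay small forever.} For $t\geq t_0$, let $v_t=e^{-(t-t_0)\G}\eps$ and $e_t=\rr_t-v_t$. Then $e_t'=-\G_te_t-(\G_t-\G)v_t$. As long as $|e_t|_n^2\leq5\varpi$, Equation~\eqref{eq:noise} gives $\eta_t\leq CL\varpi$, and~\eqref{eq:perturb} gives
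\[
(|e_t|_n^2)'\leq\eta_t^2\langle v_t,\G v_t\rangle_n.
\]
Since $\int_{t_0}^\infty\langle v_t,\G v_t\rangle_n\rmd t\leq C$, we get $|e_t|_n^2\leq4\varpi+CL^2\varpi^2<5\varpi$. By continuity, $\eta_t\leq CL\varpi$ for all $t\geq t_0$.

\emph{Step 4: conclusion.} The function in the statement is $g=(I-\cI)(\hat F_\infty-\bar Y)$, and it vanishes on the sample. The function $\sum_i\rr_{t,i}G(\cdot,X_i)$ is fixed by $\cI$. For $t\geq t_0$, its distance to $\hat F_t'$ in $\cH$ is at most $\eta_t(\rr_t^\top\G\rr_t)^{1/2}$. By~\eqref{eq:energy} and Lemma~\ref{lem:late},
\[
n^{-1}\|g\|_\cH^2\lesssim t_0+L^3\varpi^2\,U(t_0).
\]
Since $\rr_{t_0}=\rr_0-(\hat F_{t_0}-\bar Y)$, Proposition~\ref{prop:small}(i) and~\eqref{eq:energy} give $U(t_0)\lesssim L^C/\tau+t_0$. Hence $n^{-1}\|g\|_*^2\lesssim\tau t_0+L^C\varpi^2\leq n^{-\delta}$, and~\eqref{eq:transfer} concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
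Apply Proposition~\ref{prop:adaptive}, and Proposition~\ref{prop:bias} to $f$ and to the constant $1$. This gives
\[
\hat F_\infty(X)=f(X)+\sum_iw_i(X)\eps_i+o_\P(1).
\]
Let $X'$ be a second independent test point. By Proposition~\ref{prop:variance} and the continuity of $\sigma$,
\[
\sum_iw_i(X)^2\sigma^2(X_i)\to(1-c)_+\sigma^2(X),\qquad\sum_i|w_i(X)w_i(X')|\to0
\]
in probability, and the largest weight tends to zero. Given the design and the test points, the $\eps_i$ are independent and centered, with bounded third moments. By Lyapunov's central limit theorem, the pairs $(X,\hat F_\infty(X))$ and $(X',\hat F_\infty(X'))$ converge jointly in law to two independent copies of $(X,f(X)+\sqrt{(1-c)_+}\,\sigma(X)Z)$. So the mean of $\int\Phi(x,\hat F_\infty(x))\rmd x$ converges to the announced limit, and its variance tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
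Since $c>2$, Chernoff's bound shows that $\E\min(1,e^{L-S})$ is polynomially small. Let $\pi_i=\nu\{A\ni X_i:n(A)\geq2\}$. By Markov's inequality, there is $\delta_1>0$ such that, with high probability,
\[
\frac1n\sum_i\pi_i\leq n^{-\delta_1},\qquad\int_{n(A)\geq1}|A|\,\nu(\rmd A)\leq n^{-\delta_1}.
\]
With high probability we also have $n|A|\leq CL\,n(A)$ for all nonempty boxes, by the Vapnik--Chervonenkis bound on relative deviations.

Set $\delta_2=\delta_1(1-1/q)/4$ and $t_0=\delta_2L$. As $\G_t$ is stochastic, $\|\rr_t\|_\infty\leq Le^t$. Moreover, $|((I-\G_t)\rr_t)_i|\leq C\pi_i\|\rr_t\|_\infty$. Writing $\rr_t'=-\rr_t+(I-\G_t)\rr_t$, we get
\[
|\rr_{t_0,i}|\leq Ln^{-\delta_2}+CLn^{\delta_2}\pi_i.
\]
Choose $c'<2$ with $I(c')<\delta_2/2$. The matrix $\G$ dominates its analogue at depth $\lfloor c'L\rfloor$. Proposition~\ref{prop:small}(i) at that depth gives $\G^{-1}\preceq n^{\delta_2/2}\mathrm{diag}(Z_i)$ with $\sum_iZ_i^q\leq nL$. By H\"older's inequality, $n^{-1}\sum_iZ_i\pi_i\leq Ln^{-4\delta_2}$. Hence $U(t_0)\leq n^{-\delta_2}$. In particular, $\eta_t\leq CL|\rr_{t_0}|_n^2\leq1/L$ for all $t\geq t_0$.

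By Jensen's inequality,
\[
\|\hat F_t'\|_{L^2}^2\leq C\int_{n(A)\geq1}|A|\,\frac{\rr_t(A)^2}{n(A)^2}\,\nu(\rmd A).
\]
This is at most $CL^2n^{2\delta_2-\delta_1}$ for $t\leq t_0$, and at most $CL\langle\rr_t,\G\rr_t\rangle_n$ for all $t$. Lemma~\ref{lem:late} yields
\[
\|\hat F_\infty-\bar Y\|_{L^2}\lesssim L^2n^{\delta_2-\delta_1/2}+Ln^{-\delta_2/2}\longrightarrow0.
\]
Since $\bar Y\to\E[Y]$ in probability, the proof is complete.
\end{proof}

\end{document}
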